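# Beyond Prescribed Targets: JEPAs That Choose Their Geometry Learn the Least-Bent World

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear identifiability guarantees for Joint-Embedding Predictive Architectures (JEPAs) typically ask the target distribution to be the latent distribution, which the learner does not know. We determine what is learned when the target is optimized together with the encoder, using a score computed without labels. For every closed Riemannian world and every smooth positive density, the rescaled objective converges at small noise, in the wide limit, to an explicit quartic bending energy. Among the infinitely many isometric copies of the world, the learner thus selects one that bends least. This principle gives a complete classification for closed hypersurfaces: the latent state is recovered linearly under every density if and only if the principal curvatures satisfy $\kappa_i\kappa_j\ge0$ and $2\max_i\kappa_i^2\le\sum_i\kappa_i^2$ everywhere. In dimension at least three, this class contains an open set of shapes. The same objective recovers dependent, non-Gaussian Euclidean latents at small noise. On products of Gaussian lines, circles, spheres and projective spaces, recovery is exact at every noise level. In none of these results is the learner given the topology, the metric, the density or the exact dimension.

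## 1 Introduction

A JEPA pulls together the representations of related observations and relies on a second mechanism to avoid collapse. In LeJEPA and SPHERE-JEPA, that mechanism is a prescribed law for the representation, either Gaussian or uniform on a sphere (Balestriero & LeCun, 2025; Nicollier et al., 2026b).

Klindt et al. (2026) proved that a Gaussian target recovers a Gaussian world up to rotation. Nicollier et al. (2026a) proved the analogue for *linearly admissible* manifolds, and showed experimentally that a wrong target distorts the latent space. Their guarantee has two restrictions. First, the target must equal the latent distribution. Second, admissible worlds are rare: the manifold must solve the self-shrinker equation and carry one specific density. Among closed convex hypersurfaces, only the uniform round sphere qualifies (Huisken, 1990).

This leaves the question that matters for an unknown world. Can the learner find the target itself, and is the resulting representation linear in the latent state?

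Preserving the local metric is not enough for this. When the output space is wide, a manifold has an infinite-dimensional family of isometric embeddings, most of them heavily wrinkled (Nash, 1956). All of them have the same loss to leading order. Linear recovery is therefore decided by the next term of the loss, which we compute.

Our contributions are:

- We prove a **least-bending principle**, with its sharp constant, for every closed world and arbitrary square-integrable encoders.
- We **classify the closed hypersurfaces** that are recovered linearly under every density.
- We prove linear recovery for **non-Gaussian Euclidean worlds** at small noise, and **exact recovery at every noise level** for a class that contains all the canonical worlds of Nicollier et al. (2026a).

## 2 Related Work

**Positioning.** The loss that we study is known. Our contribution is the description of its minimizers when the geometry is unknown and the model cannot fit the law of positive pairs exactly.

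**JEPAs and their targets.** Tandon et al. (2026) replace a global target by local uniformity and report better preservation of topology. With whitening in place of a target, the optimum is a spectral embedding (Balestriero & LeCun, 2026). Such embeddings describe any closed manifold (Bérard et al., 1994), but they are linear in the state only when the coordinates span the leading eigenspaces.

**Contrastive identifiability.** Zimmermann et al. (2021) and Matthes et al. (2023) prove affine recovery when the similarity in the loss matches the log-density of positive pairs, up to terms depending on one view. In dual form, our objective is the NWJ loss of Matthes et al. with squared Euclidean distance. Related transport formulations appear in Shi et al. (2023) and Van Assel et al. (2023). Langevin pairs generally violate the matching hypothesis. Chen et al. (2026) derive local isometric consistency from a local surrogate of the contrastive loss. Local isometry does not determine which embedding is learned.

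**Diffusions and entropic transport.** Agarwal et al. (2025) show that Euclidean Langevin pairs and entropic self-couplings differ by $o(t^2)$ in relative entropy. Appendix A.6 uses a version of that estimate, together with a lower bound over all encoders. The comparison behind our exact result goes back, for spheres, to Hartman & Watson (1974).

**Bending energies.** The appearance of a bending energy on isometries at second order is familiar from plate theory (Friesecke et al., 2002), and we follow the same scheme of compactness, lower bound and recovery sequence. Braunsmann et al. (2022) add an explicit bending penalty to an autoencoder. Our loss contains no such penalty.

## 3 The World and the Learner

### 3.1 The World

We use the world model of Nicollier et al. (2026a).

**Assumption 3.1 (World).**

1. **Latent space.** $(\mathcal M,\mathfrak g)$ is a smooth, connected, complete Riemannian manifold of dimension $m$, with a smooth positive probability density $p$.
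2. **Positive pairs.** $(Z,Z')=(Z_0,Z_t)$, where $(Z_s)$ is the stationary diffusion with generator $\Delta+\langle\nabla\log p,\nabla\,\cdot\,\rangle$.
3. **Observations.** The learner sees $(g(Z),g(Z'))$, where $g$ has a measurable left inverse.

We write $P_t$ for the law of $(Z,Z')$, $K_t$ for its density with respect to $p\otimes p$, and $T_t$ for the transition operator. *Closed* means compact without boundary. When $\mathcal M\subset\mathbb R^d$, it carries the induced metric and $\iota$ denotes the inclusion.

### 3.2 The Learner

An encoder $f$ of *width* $k$ induces $h=f\circ g$, which we allow to be any element of $L^2(p;\mathbb R^k)$. Its alignment loss is $\mathcal L(h)=\mathbb E\|h(Z)-h(Z')\|^2$.

Raw alignment losses cannot rank targets, since a point mass would always win. We therefore credit each target $q$ with its entropic self-transport cost,
$$
\Phi_t(q)=\min_{\pi}\Big\{\int\frac{\|y-y'\|^2}{4t}\,d\pi+\mathrm{KL}(\pi\,\|\,q\otimes q)\Big\},
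$$
where $\pi$ ranges over couplings of $q$ with itself. This number does not depend on the world. The learner minimizes
$$
J_t(h)=\frac{\mathcal L(h)}{4t}-\Phi_t(h_\#p).
$$
Equivalently, it solves the distribution-matched JEPA problem for every target and keeps the best score:
$$
\inf_hJ_t(h)=\inf_q\Big[\frac1{4t}\inf_{h_\#p=q}\mathcal L(h)-\Phi_t(q)\Big].
$$
The factor $4t$ only fixes the output unit. Any other constant rescales the minimizers, so the learner need not know $t$.

The *gap* of an encoder is $G_t(h)=J_t(h)+I(Z;Z')$. Appendix A.1 shows that it is a relative entropy, hence nonnegative. A family of centered encoders $(h_t)$ of fixed width is *optimal* if $J_t(h_t)\le\inf J_t+o(t^2)$ as $t\to0$.

A *rigid copy* of $\iota$ is a map $U\iota+b$ with $U^\top U=I_d$. A closed world is *linearly recovered at width $k$* if, for every optimal family, the $L^2(p)$ distance from $h_t$ to the rigid copies of $\iota$ tends to zero.

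## 4 Main Results

We ask which representation is selected, for which worlds it is linear, and when the small-noise limit can be removed.

The mechanism is as follows. The law of a positive pair depends on geodesic distance, while the loss measures chords in the output space. Under an isometric embedding, the squared chord of a short geodesic with velocity $v$ is about $|v|^2-\frac1{12}\|\mathrm{II}(v,v)\|^2$. A small change of metric can cancel a quadratic error in $v$, but it cannot cancel this quartic one.

**Definition 4.1 (Bending energy).** Let $\mathcal I_k$ be the set of maps $u\in H^2_{\rm loc}(\mathcal M;\mathbb R^k)$ with $du^\top du=\mathfrak g$ almost everywhere. Let $\mathrm{II}_u=\nabla^2u$, and let $B_u$ be the symmetric 4-tensor with $B_u(\xi,\xi,\xi,\xi)=\|\mathrm{II}_u(\xi,\xi)\|^2$. Using the Hilbert–Schmidt norm, set
$$
\mathcal B(u)=\frac1{12}\int|B_u|^2\,dp,\qquad \beta_k=\inf_{\mathcal I_k}\mathcal B,\qquad\beta_\infty=\inf_k\beta_k .
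$$

Let $N=m(3m+11)/2$. Every closed $\mathcal M$ has a smooth isometric embedding in $\mathbb R^N$ (Nash, 1956). Put $k(j)=(j+N)(j+N+1)$.

**The selected geometry.** Our main theorem identifies the variational limit of the gap.

**Theorem 4.2 (Least bending).** *Let $\mathcal M$ be closed.*

1. *Let $h_t$ be centered encoders of fixed width $k$, with $G_t(h_t)=O(t^2)$ along a sequence $t\to0$. Then a subsequence converges in $L^2(p)$. Along any convergent subsequence, the limit $u$ lies in $\mathcal I_k$ and*
$$\mathcal B(u)\le\liminf t^{-2}G_t(h_t).$$
2. *For every $u\in\mathcal I_j$ with $\mathcal B(u)<\infty$, there are encoders of width $k(j)$ with $h_t\to(u,0)$ in $L^2(p)$ and $t^{-2}G_t(h_t)\to\mathcal B(u)$.*
3. *If $j\ge N$ and $k\ge k(j)$, every limit point $u$ of an optimal family of width $k$ satisfies $\beta_k\le\mathcal B(u)\le\beta_j$. Moreover,*
$$\int|B_u-B_\star|^2\,dp\le12(\beta_j-\beta_\infty)$$
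*for a tensor field $B_\star$ that depends only on the world.*

Thus the learned representations form a minimizing sequence for $\mathcal B$ as the width grows. The encoders are not assumed continuous or injective. Their limits have two weak derivatives because the loss forces it.

**Necessary and sufficient conditions.** Linear recovery is now a question about the bending of the true embedding.

**Corollary 4.3 (Linear recovery).** *Let $\mathcal M\subset\mathbb R^d$ be closed. If the world is linearly recovered at infinitely many widths, then $\mathcal B(\iota)=\beta_\infty$. Conversely, suppose that every $u\in\mathcal I_k$, $k\ge d$, with $\mathcal B(u)\le\mathcal B(\iota)$ is a rigid copy of $\iota$. Then the world is linearly recovered at every width $k\ge d+d^2$.*

**Hypersurfaces.** Call a hypersurface *balanced* if its principal curvatures satisfy, at every point,
$$
\kappa_i\kappa_j\ge0\quad\text{for all }i,j,\qquad\qquad 2\max_i\kappa_i^2\le\sum_i\kappa_i^2 .
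$$

**Theorem 4.4 (Classification of hypersurfaces).** *Let $\mathcal M\subset\mathbb R^{m+1}$ be a closed hypersurface.*

1. *If $\mathcal M$ is balanced, the world is linearly recovered for every smooth positive density and every width $k\ge2(m+1)$.*
2. *Otherwise, there is a smooth positive density for which, at every sufficiently large width, no optimal family has a rigid copy of $\iota$ as a limit point.*

No closed curve is balanced, and the only balanced closed surfaces are round spheres. For $m\ge3$, every convex hypersurface with $\kappa_{\max}\le\sqrt{m-1}\,\kappa_{\min}$ at each point is balanced. In these dimensions, recovery of the sphere survives every $C^2$-small deformation and every change of density.

**Euclidean worlds.** A flat world need not bend at all.

**Theorem 4.5 (Non-Gaussian latents).** *Let $\mathcal M=\mathbb R^m$. Assume that $p$ has finite variance and $\sqrt p\in H^2(\mathbb R^m)$. For every $k\ge m$ and every optimal family, there are linear isometries $U_t$ and vectors $b_t$ such that $h_t(Z)-U_tZ-b_t\to0$ in probability.*

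This covers finite Gaussian mixtures, logistic laws and Student laws with finite variance. The coordinates may be dependent.

**Exact recovery.** A compact rank-one symmetric space is a sphere or a projective space. We include the circle, and recall that $SO(3)=\mathbb{RP}^3$. The canonical embedding of such a space is given by an orthonormal basis of its first nonconstant eigenspace, up to scale.

**Theorem 4.6 (Every noise level).** *Let the world be a finite product of Gaussian lines and uniform compact rank-one symmetric spaces, with arbitrary variances and radii. Let $\iota=(\iota_1,\dots,\iota_n)$ be its canonical embedding in $\mathbb R^d$. For every $t>0$ there are $s_1,\dots,s_n>0$ such that, at every width $k\ge d$, the minimizers of $J_t$ are exactly*
$$h=U(s_1\iota_1,\dots,s_n\iota_n)+b,\qquad U^\top U=I_d .$$

One objective therefore recovers the Gaussian, spherical, toroidal and Clifford-torus worlds of Nicollier et al. (2026a). It also recovers products with unequal radii or dimensions, which are not admissible in their sense.

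## 5 Why the Target Need Not Be Prescribed

The score detects a wrong geometry. By Theorem 4.2, targets with gap $O(t^2)$ can only accumulate at images of $p$ under isometric maps. On a closed world these images are bounded and are not point masses. Hence Gaussian targets of fixed width, with any covariances, have $G_t/t^2\to\infty$.

The learned target also identifies the worlds that are not recovered linearly. The optimal coupling in $\Phi_t(q)$ defines a Markov chain with stationary law $q$. Let $\sigma_n^q$ be its $n$-step density with respect to $q$.

**Proposition 5.1 (Distances from the target).** *Let $\mathcal M$ be closed, let $(h_t)$ be optimal of width $k\ge N$, and put $q=h_{t\#}p$ and $n=\lceil 1/(t\sqrt{\log(1/t)})\rceil$. For independent $Z_1,Z_2\sim p$,*
$$-4nt\log\sigma^q_n\big(h_t(Z_1),h_t(Z_2)\big)\longrightarrow d_{\mathcal M}(Z_1,Z_2)^2\quad\text{in probability.}$$

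Finally, when $p$ is uniform, Theorem 4.2, Corollary 4.3 and Theorem 4.4(1) also hold for the population InfoNCE loss with squared Euclidean distance (Appendix A.8).

## 6 Conclusion

A JEPA can choose its own target. At small noise and large width it chooses a least-bent isometric image of the world, and for large families of worlds this is the true embedding.

The results concern global optima of a population loss. We do not address finite samples or training dynamics, and we report no experiments. Outside Theorem 4.6, the noise tends to zero at fixed width and we give no rate for the recovery error. Theorem 4.4(2) rules out rigid copies of the state, but it does not rule out decoding the state linearly from a nonlinear representation. A classification in higher codimension remains open.

## A Proofs of the Main Results

Constants may depend on the world, the width and fixed test functions, but not on $t$. We write $(b\oplus b')(z,z')=b(z)+b'(z')$ and $c_h(z,z')=\|h(z)-h(z')\|^2/4t$. Expectations are under $P_t$, and $\gamma$ is the standard Gaussian density.

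### A.1 Preliminaries

**Entropic transport.** For a nonnegative cost $c\in L^1(q\otimes q)$, the optimal entropic coupling is the unique coupling with a density of the form $e^{a\oplus a'-c}$. The potentials are integrable and the optimal value is $\int(a+a')\,dq$ (Nutz, 2022, Section 4). By symmetry we may take $a=a'$.

For $q=h_\#p$, put $a_h=a\circ h$ and $\Pi_h=e^{a_h\oplus a_h-c_h}\,p\otimes p$. Then $\Pi_h$ has marginals $p$, and $G_t(h)=\mathrm{KL}(P_t\|\Pi_h)$. Let $\psi(x)=e^{-x}-1+x$. For $b,b'\in L^1(p)$,
$$
\mathbb E\,\psi(\log K_t+c_h-b\oplus b')=G_t(h)+\int\psi\big((a_h-b)\oplus(a_h-b')\big)\,d\Pi_h\ \ge\ G_t(h), \tag{1}
$$
as one sees by expanding both sides. Equality holds for $b=b'=a_h$.

**Heat kernel.** Conjugation by $\sqrt p$ turns the generator into $\Delta-V$, where $V=\Delta\sqrt p/\sqrt p$. The short-time expansion (Berline et al., 1992; Kannai, 1977) gives, for $z'=\exp_zv$,
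$$
\log K_t(z,z')=-\frac{|v|^2}{4t}+b_t(z)+b_t(z')+\frac1{12}\mathrm{Ric}(v,v)+O(|v|^3+t^{3/2}). \tag{2}
$$
Here $b_t=-\frac12\log p-\frac m4\log(4\pi t)+t\,a_1$ for a smooth function $a_1$. On a closed manifold, (2) is uniform for $|v|\le r_0$, for some $r_0>0$, and $K_t\le e^{-c/t}$ at larger distances. On $\mathbb R^m$ we use (2) only for $z$ in a compact set and $|v|=O(\sqrt t)$.

**Gauss equation.** For $u\in\mathcal I_k$, differentiating $du^\top du=\mathfrak g$ shows that the products $\langle\partial_iu,\partial_{jl}u\rangle$ are the Christoffel symbols. Hence $\mathrm{II}_u$ is normal. The identity
$$
\langle\partial_{ij}u,\partial_{kl}u\rangle-\langle\partial_{ik}u,\partial_{jl}u\rangle=\partial_j\langle\partial_iu,\partial_{kl}u\rangle-\partial_k\langle\partial_iu,\partial_{jl}u\rangle
$$
holds in distributions by smooth approximation. So the Gauss equation holds almost everywhere:
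$$
R(\xi,\xi'):=\mathrm{Riem}(\xi,\xi',\xi',\xi)=\langle\mathrm{II}_u(\xi,\xi),\mathrm{II}_u(\xi',\xi')\rangle-\|\mathrm{II}_u(\xi,\xi')\|^2 .
$$
Let $\mathrm{III}_u(\xi,\xi)=\sum_i\|\mathrm{II}_u(\xi,e_i)\|^2$ in an orthonormal frame. Polarization gives
$$
B_u(\xi,\xi,\xi',\xi')=\langle\mathrm{II}_u(\xi,\xi),\mathrm{II}_u(\xi',\xi')\rangle-\tfrac23R(\xi,\xi'),\qquad\operatorname{tr}B_u=\mathrm{III}_u+\tfrac13\mathrm{Ric}. \tag{3}
$$
Also $3\operatorname{tr}^2B_u=\|\operatorname{tr}\mathrm{II}_u\|^2+2|\mathrm{II}_u|^2$, so $|\mathrm{II}_u|^2\le C|B_u|$.

**Hermite identity.** For a symmetric 4-tensor $\Theta$, let
$$H_\Theta(\xi)=\frac{\Theta:\nabla^4\gamma}{\gamma}=\Theta(\xi,\xi,\xi,\xi)-6\operatorname{tr}\Theta(\xi,\xi)+3\operatorname{tr}^2\Theta .$$
Then $\int H_\Theta\,\gamma=0$ and $\int H_\Theta^2\,\gamma=24|\Theta|^2$.

### A.2 Compactness and the lower bound

**Lemma A.1.** *Let $\mathcal M$ be closed or $\mathbb R^m$, and let $G_t(h_t)=O(t^2)$ at fixed width $k$. After subtracting constants, a subsequence of $h_t$ converges in $L^1_{\rm loc}$ to some $u\in\mathcal I_k$. Along it, $\mathcal B(u)\le\liminf t^{-2}G_t(h_t)$. If $\mathcal M$ is closed, the convergence holds in $L^2(p)$.*

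*Proof.* Write $h=h_t$ and $\Xi=\log K_t+c_h-a_h\oplus a_h$, so that $G_t(h)=\mathbb E\psi(\Xi)$. Since $\psi(x)\ge e^{-1}\min(x^2,|x|)$, we have $\mathbb E|\Xi|=O(t)$.

**Step 1: local form of the residual.** Fix a radial $\eta\in C_c^\infty(\mathbb R^m)$ with integral one, and an open ball $\mathbb B$ centered at $0$ that contains its support. For $x$ in a compact set and $\xi\in\mathbb B\subset T_x\mathcal M$, put
$$z_\xi=\exp_x(\sqrt t\,\xi),\qquad y(\xi)=h(z_\xi)/\sqrt t,\qquad\alpha(\xi)=(a_h-b_t)(z_\xi).$$
In normal coordinates, $d_{\mathcal M}(z_\xi,z_{\xi'})^2/t=|\xi-\xi'|^2-\frac t3R(\xi,\xi')+O(t^{3/2})$. With (2), this gives
$$
\begin{aligned}
\Xi(z_\xi,z_{\xi'})={}&\tfrac14\|y(\xi)-y(\xi')\|^2-\tfrac14|\xi-\xi'|^2-\alpha(\xi)-\alpha(\xi')\\
&+\tfrac t{12}\big[R(\xi,\xi')+\mathrm{Ric}(\xi-\xi',\xi-\xi')\big]+O(t^{3/2}).
\end{aligned}\tag{4}
$$
Define the local error $e(x)=t+\iint_{\mathbb B^2}|\Xi(z_\xi,z_{\xi'})|\,d\xi\,d\xi'$. At distance $O(\sqrt t)$ we have $K_t\ge ct^{-m/2}$. By Fubini's theorem, the integral of $e$ over any compact set is therefore at most $C(t+\mathbb E|\Xi|)=O(t)$.

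**Step 2: the encoder is locally almost affine.** Write
$$y=y_0+F\xi+r,\qquad y_0=\int y\,\eta,\qquad F=-\int y\otimes\nabla\eta .$$
Integrating (4) against $\partial_i\eta(\xi)\,\partial_j\eta(\xi')$ removes all functions of one variable and gives $|F^\top F-I|\le Ce$.

The linear map $y\mapsto r$ is bounded on $L^1(\mathbb B)$ and annihilates affine functions. Applying it to (4) in each variable gives
$$\iint_{\mathbb B^2}|\langle r(\xi),r(\xi')\rangle|\le Ce .$$
Partition $\mathbb R^k$ into $n_k$ cones, within each of which $\langle v,v'\rangle\ge\frac12\|v\|\|v'\|$. Restrict the integral to pairs whose values lie in the same cone. By Cauchy–Schwarz, it is at least $\|r\|_{L^1}^2/(2n_k)$. Hence
$$\|r\|_{L^1}^2\le Ce,\qquad\|y-y_0\|_{L^1}^2\le C(1+e).$$

**Step 3: compactness.** Let $u_t(x)=\int h(\exp_x\sqrt t\,\xi)\,\eta(\xi)\,d\xi$. In normal coordinates at $x$ rescaled by $\sqrt t$, the metric is Euclidean up to $O(t)$, with all its derivatives. So for small $\sigma$,
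$$u_t(z_\sigma)=\sqrt t\int_{\mathbb B}\eta_t(\sigma,\xi)\,y(\xi)\,d\xi,$$
where $\int\eta_t(\sigma,\xi)\,d\xi=1$ and $\eta_t(\sigma,\xi)=\eta(\xi-\sigma)+O(t)$ in $C^2$. Differentiating at $\sigma=0$ gives
$$
du_t(x)=F+O\big(t\sqrt{1+e}\big),\qquad\nabla^2u_t(x)=t^{-1/2}\!\int y\otimes\nabla^2\eta+O\big(\sqrt{t(1+e)}\big). \tag{5}
$$
The last integral is unchanged when $y$ is replaced by $r$. Since $e\ge t$,
$$|du_t^\top du_t-\mathfrak g|\le Ce,\qquad|\nabla^2u_t|^2\le Ce/t .$$
Thus $u_t$ is bounded in $H^2_{\rm loc}$ modulo constants. By Rellich's theorem, a subsequence converges weakly in $H^2_{\rm loc}$ and strongly in $H^1_{\rm loc}$. The first bound shows that its limit $u$ lies in $\mathcal I_k$.

Moreover, $\int_{\mathbb B}\|h(z_\xi)-u_t(x)\|\,d\xi\le C\sqrt{t(1+e)}$. Integrating in $x$ and using the bound on $du_t$ gives $h-u_t=O(\sqrt t)$ in $L^1_{\rm loc}$. So $h_t\to u$. Along this same subsequence, $u_t\rightharpoonup u$ in $H^2_{\rm loc}$ for *every* choice of $\eta$.

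**Step 4: convergence in $L^2$ on a closed manifold.** Put $\ell=\mathcal L(h)/4t$. For small $t$, we have $\ell\le1+\Phi_t(h_\#p)$.

Tile $\mathbb R^k$ by cubes of side $\sqrt t$, and couple $h_\#p$ with itself independently within each cube. This bounds $\Phi_t$ by $k/4$ plus the entropy of the cube index, and hence by $C(1+\log(1+\operatorname{Var}(h)/t))$. The spectral gap of the diffusion gives $\operatorname{Var}(h)\le C\ell$. Together these imply $\ell=O(\log(1/t))$.

By Cauchy–Schwarz and the lower bound on $K_t$, we conclude that $\|h-u_t\|_{L^2}^2\le C\mathcal L(h)\to0$.

**Step 5: testing the residual.** Let $Q_1,\dots,Q_k$ be smooth, compactly supported, symmetric 2-tensor fields. Let $\Theta$ be the symmetrization of $\sum_aQ_a\otimes Q_a$, and let $\varphi_a^x=Q_a(x):\nabla^2\eta$. Define a signed measure $W_t$ on $\mathcal M^2$ by
$$
\int\phi\,dW_t=\sum_a\iiint\phi(z_\xi,z_{\xi'})\,\varphi_a^x(\xi)\,\varphi_a^x(\xi')\,d\xi\,d\xi'\,dp(x).
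$$
Each $\varphi_a^x$ annihilates affine functions, and $\int\xi\otimes\xi\,\varphi_a^x=2Q_a(x)$. Let $R[Q,Q]$ be the contraction of the biquadratic form $R$ with $Q$ in each variable. From (4),
$$
-\frac2t\int\Xi\,dW_t=\sum_a\int\Big(\Big\|t^{-1/2}\!\int y\,\varphi_a^x\Big\|^2-\frac23R[Q_a,Q_a]\Big)dp+O(\sqrt t).
$$
By (5), the vector inside the norm converges weakly in $L^2$ to $Q_a:\mathrm{II}_u$. Lower semicontinuity of the norm and (3) give
$$
\liminf\Big(-\frac1t\int\Xi\,dW_t\Big)\ge\frac12\int\langle B_u,\Theta\rangle\,dp. \tag{6}
$$

**Step 6: the sharp constant.** Let $\gamma_2=\gamma*\gamma$. At $(z,\exp_z\sqrt t\,\zeta)$, the volume densities of $W_t$ and $P_t$ are, respectively,
$$t^{-m/2}p(z)\Big(\sum_a\varphi_a^z*\varphi_a^z(\zeta)+o(1)\Big),\qquad t^{-m/2}p(z)\big(\gamma_2(\zeta)+o(1)\big).$$
The first formula follows by substituting $x=\exp_z(-\sqrt t\,\xi)$ and using that $\varphi_a^z$ is even. The second is (2). Both are uniform on the support of $W_t$, where $z$ and $\zeta$ stay in compact sets. So $w_t=dW_t/dP_t$ is uniformly bounded, and
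$$\mathbb Ew_t^2\to\Omega_\eta:=\iint\Big(\sum_a\varphi_a^z*\varphi_a^z\Big)^2\gamma_2^{-1}\,d\zeta\,dp(z).$$

Fenchel's inequality gives $\psi(\Xi)\ge\theta\Xi-\psi^*(\theta)$, where $\psi^*(\theta)=\theta+(1-\theta)\log(1-\theta)=\theta^2/2+O(|\theta|^3)$. Take $\theta=-tw_t/3$ and use (6):
$$\liminf t^{-2}G_t(h_t)\ge\frac16\int\langle B_u,\Theta\rangle\,dp-\frac{\Omega_\eta}{18}.$$

Now let $\eta$ run through normalized cutoffs of $\gamma$, so that $\nabla^2\eta\to\nabla^2\gamma$ in $L^2(\gamma^{-1})$. By Cauchy–Schwarz, convolution is continuous from $L^2(\gamma^{-1})\times L^2(\gamma^{-1})$ to $L^2(\gamma_2^{-1})$. Hence $\sum_a\varphi_a*\varphi_a$ converges in the latter space to
$$\Theta:\nabla^4\gamma_2=\tfrac14H_\Theta(\zeta/\sqrt2)\,\gamma_2 .$$
So $\Omega_\eta\to\frac32\int|\Theta|^2dp$, and
$$\liminf t^{-2}G_t(h_t)\ge\frac1{12}\int\big(2\langle B_u,\Theta\rangle-|\Theta|^2\big)\,dp .$$

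Let $E$ be a relatively compact measurable set on which $\mathrm{II}_u$ is bounded. Let the $Q_a$ converge boundedly and almost everywhere to the components of $1_E\mathrm{II}_u$, with supports in a fixed compact set. Since $B_u\in L^1_{\rm loc}$, the right side tends to $\frac1{12}\int_E|B_u|^2dp$. Exhausting $\mathcal M$ by such sets finishes the proof. ∎

### A.3 The upper bound

The optimal correction to an isometric embedding is a small copy of its Gauss map.

**Lemma A.2.** *Let $\mathcal M$ be closed. Let $u\in\mathcal I_j$ satisfy $\mathcal B(u)<\infty$ and $\|u(z)-u(z')\|\ge c_0\,d_{\mathcal M}(z,z')$ with $c_0>0$. Let $w\in W^{1,4}\cap L^\infty$ be vector-valued, and set $h_t=(u,\sqrt t\,w)$. Then $G_t(h_t)=O(t^2)$. If $dw^\top dw=\mathrm{III}_u$, then $\limsup t^{-2}G_t(h_t)\le\mathcal B(u)$.*

*Proof.* Apply (1) with $b=b'=b_t+t\phi$, where $\phi$ is continuous. Let $\Xi=\log K_t+c_{h_t}-b\oplus b$.

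At distance at least $r_0$, the quantity $K_t\psi(\Xi)\le e^{b\oplus b-c_{h_t}}+K_t|\Xi|$ is exponentially small in $1/t$. These pairs can be ignored.

For the other pairs, write $z'=\exp_zv$ with $v=\sqrt{2t}\,\xi$. Let $\xi_s$ be the image of $(z,\xi)$ under the geodesic flow at time $s\sqrt{2t}$. This flow preserves the finite measure $\nu=e^{-c_0^2|\xi|^2/2}\,d\xi\,d\mathrm{vol}(z)$ and acts strongly continuously on $L^4(\nu)$.

By smooth approximation, for almost every $(z,\xi)$ the curve $\omega(s)=u(\exp_zsv)$ lies in $W^{2,4}(0,1)$, has speed $|v|$, and satisfies $\omega''=2t\,\mathrm{II}_u(\xi_s,\xi_s)$. Constant speed implies
$$|v|^2-\|\omega(1)-\omega(0)\|^2=\frac12\int_0^1\!\!\int_0^1\|\omega'(s)-\omega'(s')\|^2\,ds\,ds' .$$
Since $\mathrm{II}_u\in L^4$, we obtain, in $L^2(\nu)$,
$$
\frac{|v|^2-\|u(z)-u(z')\|^2}{4t^2}=\frac12\int_0^1\!\!\int_0^1\Big\|\int_{s'}^s\mathrm{II}_u(\xi_\tau,\xi_\tau)\,d\tau\Big\|^2ds\,ds'\longrightarrow\frac1{12}\|\mathrm{II}_u(\xi,\xi)\|^2 .
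$$
Likewise, $\|w(z)-w(z')\|^2/4t\to\frac12\|dw(\xi)\|^2$ in $L^2(\nu)$. By (2), the function $\Xi/t$, extended by zero for $|v|>r_0$, converges in $L^2(\nu)$ to
$$\Xi_0=-\tfrac1{12}B_u(\xi,\xi,\xi,\xi)+\tfrac12\|dw(\xi)\|^2+\tfrac16\mathrm{Ric}(\xi,\xi)-2\phi(z).$$

The chord bound gives $\Xi\ge-(1-c_0^2)|\xi|^2/2-C$. Since $\psi(x)\le\frac12x^2\max(1,e^{-x})$, it follows that
$$\psi(\Xi)\,\gamma(\xi)\le C\,\Xi^2e^{-c_0^2|\xi|^2/2}.$$
The density of $P_t$ with respect to $\gamma(\xi)\,d\xi\,dp(z)$ is bounded and tends to one. Generalized dominated convergence now gives
$$t^{-2}\,\mathbb E\psi(\Xi)\to\tfrac12\iint\Xi_0^2\,\gamma\,d\xi\,dp<\infty .$$

If $dw^\top dw=\mathrm{III}_u$, then (3) gives $\Xi_0=-\frac1{12}H_{B_u}+\frac14\operatorname{tr}^2B_u-2\phi$. The limit above is then
$$\mathcal B(u)+\tfrac12\int\big(\tfrac14\operatorname{tr}^2B_u-2\phi\big)^2dp .$$
Continuous functions are dense in $L^2(p)$, so the last term can be made arbitrarily small. ∎

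A suitable $w$ always exists. Take $w=2^{-1/2}\sum_i\nabla_iu\otimes\nabla_iu\in\mathbb R^{j^2}$. It is bounded, and
$$\nabla_lw=2^{-1/2}\sum_i\big(\mathrm{II}_u(e_i,e_l)\otimes\nabla_iu+\nabla_iu\otimes\mathrm{II}_u(e_i,e_l)\big).$$
Since $\mathrm{II}_u$ is normal, $dw^\top dw=\mathrm{III}_u$. For the inclusion of a closed hypersurface, the unit normal $w\in\mathbb R^{m+1}$ also works.

### A.4 Proof of the least-bending principle

*Proof of Theorem 4.2.* Part 1 is Lemma A.1.

For isometric maps $u,u_0$ and $\varepsilon\in[0,1]$, the map $u_\varepsilon=(\sqrt{1-\varepsilon}\,u,\sqrt\varepsilon\,u_0)$ is isometric, and
$$B_{u_\varepsilon}=(1-\varepsilon)B_u+\varepsilon B_{u_0}. \tag{7}$$
For part 2, let $u_0$ be a smooth isometric embedding in $\mathbb R^N$. For $\varepsilon>0$, the map $u_\varepsilon$ satisfies the chord bound, so Lemma A.2 applies at width $k(j)$. Letting $\varepsilon\to0$ slowly with $t$ gives $h_t\to(u,0)$ and $\limsup t^{-2}G_t(h_t)\le\mathcal B(u)$. Part 1 gives the reverse inequality.

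For part 3, part 2 shows that optimal families satisfy $\limsup t^{-2}G_t(h_t)\le\beta_j<\infty$. Part 1 then gives $\beta_k\le\mathcal B(u)\le\beta_j$.

By (7), the square-integrable fields $B_u$, taken over all widths, form a convex set. Let $B_\star$ be the element of least norm in its $L^2(p)$ closure. The projection inequality $\|B_u-B_\star\|^2\le\|B_u\|^2-\|B_\star\|^2$ gives the last claim. ∎

*Proof of Corollary 4.3.* Recovery at a width $k\ge k(j)$, with $j\ge N$, gives $\mathcal B(\iota)\le\beta_j$. Letting $j\to\infty$ proves the first claim.

For $k\ge d+d^2$, Lemma A.2 applied to $\iota$ shows that optimal families satisfy $\limsup t^{-2}G_t(h_t)\le\mathcal B(\iota)$. By Lemma A.1, every sequence $t\to0$ has a subsequence along which $h_t$ converges to some $u$ with $\mathcal B(u)\le\mathcal B(\iota)$. By hypothesis, $u$ is a rigid copy of $\iota$. ∎

For hypersurfaces, taking $w$ to be the normal reduces the width in this argument to $2(m+1)$.

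### A.5 Proof of the classification of hypersurfaces

Let $\mathbf n$ be the unit normal and $A$ the shape operator, so that $\nabla^2\iota=A\,\mathbf n$ and $\nabla\mathbf n=-d\iota\circ A$.

*Proof of Theorem 4.4(1).* Let $u\in\mathcal I_k$ satisfy $\mathcal B(u)\le\mathcal B(\iota)$. It suffices to show that $u$ is a rigid copy of $\iota$.

**Step 1: a pointwise inequality.** Work in a principal frame. Both $u$ and $\iota$ satisfy the Gauss equation, so
$$S_{ijkl}=\langle\mathrm{II}_u(e_i,e_j),\mathrm{II}_u(e_k,e_l)\rangle-A_{ij}A_{kl}$$
is totally symmetric. Hence $S=B_u-B_\iota$. Put $v_i=\mathrm{II}_u(e_i,e_i)$ and $\sigma_{ij}=S_{iijj}$. Then
$$\langle v_i,v_j\rangle=\kappa_i\kappa_j+\sigma_{ij},\qquad\sigma_{ij}=S_{ijij}=\|\mathrm{II}_u(e_i,e_j)\|^2\ge0\quad(i\ne j).$$
The first identity also holds for $i=j$.

The second balance condition says that the numbers $\kappa_i^2$ are the side lengths of a closed, possibly degenerate, planar polygon. So there are unit vectors $\theta_i\in\mathbb R^2$ with $\sum_i\kappa_i^2\theta_i=0$. Using $\kappa_i\kappa_j\ge0$,
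$$
0\le\Big\|\sum_i\kappa_i\,v_i\otimes\theta_i\Big\|^2=\sum_{i,j}\kappa_i\kappa_j\sigma_{ij}\langle\theta_i,\theta_j\rangle\le\sum_{i,j}\kappa_i\kappa_j\sigma_{ij}=\langle B_\iota,S\rangle .
$$
Therefore $|B_u|^2\ge|B_\iota|^2+|S|^2$ almost everywhere, which forces $S=0$. Wherever $A\ne0$, it follows that $\nabla^2u=A\,\mathbf n_u$ for a measurable unit normal field $\mathbf n_u$.

**Step 2: local rigidity.** Let $\mathcal O$ be a component of $\{A\ne0\}$. This set is nonempty because $\mathcal M$ is closed. Balance implies $\operatorname{rank}A\ge2$ on $\mathcal O$.

Commute third derivatives of $u$ in distributions. The Gauss and Codazzi equations of $\iota$ give
$$A_{ij}\tau_l=A_{il}\tau_j,\qquad\text{where }\tau=\nabla\mathbf n_u+du\circ A .$$
When $\operatorname{rank}A\ge2$, this linear system in $\tau$ is injective and has a smooth left inverse. So $\tau=0$ on $\mathcal O$.

The matrix $U=\sum_i\nabla_iu\otimes\nabla_i\iota+\mathbf n_u\otimes\mathbf n$ then has zero derivative. It satisfies $U^\top U=I$ and $du=U\,d\iota$. Hence $u=U\iota+b$ on $\mathcal O$.

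**Step 3: $\mathcal O$ is dense.** Orient $\mathbf n$ so that $A\ge0$ on $\mathcal O$, and let $Y=((\operatorname{tr}A)\mathfrak g-A)1_{\mathcal O}$. This field is Lipschitz because $A=0$ on $\partial\mathcal O$. It is divergence-free by the Codazzi equation. Balance gives $\kappa_{\max}\le\frac12\operatorname{tr}A$, so on $\mathcal O$
$$\tfrac12(\operatorname{tr}A)\,\mathfrak g\le Y\le(\operatorname{tr}A)\,\mathfrak g .$$

Let $\rho$ be half the injectivity radius. Suppose that $Y=0$ on a ball of radius $\varepsilon<\rho$, and let $r$ be the distance to its center. Set $\phi=(e^{-\Lambda r^2}-e^{-\Lambda\rho^2})_+^3$. For large $\Lambda$, the two-sided bound gives $Y:\nabla^2\phi>0$ at every point of $\mathcal O$ with $\varepsilon\le r<\rho$. But $\int Y:\nabla^2\phi\,d\mathrm{vol}=0$, so $Y=0$ on $\{r<\rho\}$.

Iterating gives $Y\equiv0$, a contradiction. Thus $\mathcal O$ is dense. Since $u$ is Lipschitz, $u=U\iota+b$ everywhere. ∎

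*Proof of Theorem 4.4(2).* Suppose that balance fails at $x_0$.

**Step 1: a better second fundamental form.** We choose vectors $v_i$ so that $\sigma_{ij}=\langle v_i,v_j\rangle-\kappa_i\kappa_j$ satisfies
$$\sigma_{ij}\ge0\quad(i\ne j),\qquad\sum_{i,j}\kappa_i\kappa_j\sigma_{ij}<0 .$$

- If the curvatures have both signs, take orthonormal vectors $\theta_\pm$. Set $v_i=\kappa_i\theta_+$ when $\kappa_i\ge0$, and $v_i=\kappa_i\theta_-$ otherwise.
- Otherwise $\kappa_1^2>\sum_{i>1}\kappa_i^2$ after relabeling. Take the scalars $v_1=\kappa_1/s$ and $v_i=s\kappa_i$ for $i>1$, with $s>1$ close to $1$. Then $0<\sum_i\kappa_iv_i<\sum_i\kappa_i^2$, as required.

Let $S$ be the totally symmetric tensor with $S_{iijj}=\sigma_{ij}$ and no nonzero entries other than their permutations. For a symmetric matrix $Q$,
$$(A\otimes A+S)(Q,Q)=\Big\|\sum_iQ_{ii}v_i\Big\|^2+2\sum_{i\ne j}\sigma_{ij}Q_{ij}^2\ge0 .$$
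So for $\lambda\in(0,1]$, the form $A\otimes A+\lambda S$ is positive semidefinite. It is therefore the Gram form of a vector-valued symmetric form $\mathrm{II}'$. Since $S$ is totally symmetric, $\mathrm{II}'$ satisfies the Gauss equation at $x_0$. Its bending tensor is $B'=B_\iota(x_0)+\lambda S$. Since $\langle B_\iota,S\rangle<0$, we can fix $\lambda$ with $|B'|<|B_\iota(x_0)|$.

**Step 2: an almost isometric map with this form.** In normal coordinates at $x_0$, let
$$u'(x)=\Big(x-\tfrac16\sum_i\langle\mathrm{II}'(x,x),\mathrm{II}'(x,e_i)\rangle\,e_i,\ \ \tfrac12\mathrm{II}'(x,x)\Big).$$
The Gauss equation gives $\|du'_x(\xi)\|^2=|\xi|^2-\frac13R(x,\xi)+O(|x|^4|\xi|^2)$. So the metric $\mathfrak g'$ induced by $u'$ is $\mathfrak g+O(|x|^3)$.

Let $\chi$ be a cutoff equal to one on the ball of radius two, and put $\mathfrak g_\delta=\mathfrak g+\chi(x/\delta)(\mathfrak g'-\mathfrak g)$. Then $\mathfrak g_\delta\to\mathfrak g$ in $C^{2,1/2}$ as $\delta\to0$.

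Compose $u'$ with a smooth radial 1-Lipschitz map that is the identity near $0$ and vanishes outside radius $\delta$. Extending by zero gives a smooth map $u''$ on $\mathcal M$. The deficit $E=\mathfrak g_\delta-du''^\top du''$ is positive semidefinite and vanishes near $x_0$.

Every smooth metric on $\mathcal M$ is a finite sum $\sum_la_l^2\,d\phi_l^2$ (Nash, 1954). Apply this to $E+\epsilon\mathfrak g$. Multiply each $a_l$ by a fixed cutoff that vanishes near $x_0$ and equals one on the support of $E$. The spiral $\frac{a_l}n(\cos n\phi_l,\sin n\phi_l)$ induces $a_l^2d\phi_l^2+da_l^2/n^2$.

Append these spirals to $u''$, choosing $\delta$ small, then $\epsilon$ small, then $n$ large. We obtain a smooth map $\tilde u$ that equals $(u',0)$ near $x_0$, and whose induced metric $\tilde{\mathfrak g}$ is arbitrarily close to $\mathfrak g$ in $C^{2,1/2}$.

**Step 3: correction.** Fix a smooth isometric embedding $u_0$ of $\mathcal M$ that is *free*, meaning that its first and second derivatives are linearly independent (Nash, 1956). By Günther (1989), every smooth metric sufficiently $C^{2,1/2}$-close to $\mathfrak g$ is induced by a map $C^{2,1/2}$-close to $u_0$.

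Given $\varepsilon>0$, choose $\tilde u$ so accurately that this applies to $(\mathfrak g-(1-\varepsilon)\tilde{\mathfrak g})/\varepsilon$. The resulting map $u_1$ is bounded in $C^2$ independently of $\varepsilon$. Then $u=(\sqrt{1-\varepsilon}\,\tilde u,\sqrt\varepsilon\,u_1)$ is a $C^2$ isometric map, and $B_u(x_0)=B'+O(\varepsilon)$.

For small $\varepsilon$, continuity gives $|B_u|<|B_\iota|$ near $x_0$. Any smooth positive density sufficiently concentrated there has $\mathcal B(u)<\mathcal B(\iota)$. For this density, $\beta_j<\mathcal B(\iota)$ for some $j\ge N$, and Theorem 4.2(3) concludes the proof. ∎

### A.6 Proof of non-Gaussian recovery

*Proof of Theorem 4.5.* We first show that $G_t(\iota)=o(t^2)$. This is the estimate of Agarwal et al. (2025), which we derive under our hypotheses.

Put $\varphi=\sqrt p$. Then $V=\Delta\varphi/\varphi\in L^2(p)$. The Sobolev inequality and the finite variance give $\log p\in L^1(p)$.

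The diffusion does not explode, because its invariant measure is finite and $\mathbb R^m$ is complete. By Girsanov's theorem, its stationary path law has density
$$\varphi(Z_0)\,\varphi(Z_t)\exp\Big(-\int_0^tV(Z_s)\,ds\Big)$$
with respect to Brownian motion with generator $\Delta$ started from Lebesgue measure. Restricting to the endpoints decreases relative entropy, so
$$I(Z;Z')+\mathbb Ec_\iota\le-\int\log p\,dp-\frac m2\log(4\pi t)-t\int V\,dp .$$
In particular, the mutual information is finite.

Let $W\in C_c^\infty$ and $\varphi_t=e^{-tW/2}\varphi$. Apply (1) with $b=b'=-\frac12\log p-\frac m4\log(4\pi t)-\frac t2W$:
$$G_t(\iota)\le t\int(W-V)\,dp-1+\langle\varphi_t,e^{t\Delta}\varphi_t\rangle_{L^2(dz)} .$$
Since $\varphi_t\to\varphi$ in $H^2$, Plancherel's theorem gives
$$
\begin{aligned}
\langle\varphi_t,e^{t\Delta}\varphi_t\rangle&=\|\varphi_t\|^2+t\langle\varphi_t,\Delta\varphi_t\rangle+\tfrac{t^2}2\|\Delta\varphi\|^2+o(t^2)\\
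&=1+t\int(V-W)\,dp+\tfrac{t^2}2\int(V-W)^2dp+o(t^2).
\end{aligned}
$$
Letting $W\to V$ in $L^2(p)$ proves that $G_t(\iota)=o(t^2)$.

Every optimal family therefore has gap $o(t^2)$. By Lemma A.1, every sequence $t\to0$ has a subsequence along which $h_t$ converges in $L^1_{\rm loc}$, modulo constants, to some $u\in\mathcal I_k$ with $B_u=0$. Then $\nabla^2u=0$, so $u(z)=Uz+b$ with $U^\top U=I$. This gives the convergence in probability. ∎

### A.7 Proof of exact recovery

*Proof of Theorem 4.6.* **Step 1: one factor.** We find $s>0$ such that the Markov operator $S$ of $\Pi_{s\iota}$ satisfies
$$S\succeq T_t\succeq0,\qquad S\iota=T_t\iota. \tag{8}$$
For a Gaussian line, Mehler's formula writes $\log K_t$ as a positive multiple of $zz'$ plus functions of one variable. So $\Pi_{s\iota}=P_t$ for a suitable $s$.

For a compact factor, let $x=\cos(\pi d_{\mathcal M}(z,z')/\operatorname{diam}\mathcal M)$. We use the following standard facts (Helgason, 1984).

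- The product $\langle\iota(z),\iota(z')\rangle$ is an increasing affine function of $x$.
- Up to scale, the radial Laplacian is $(1-x^2)\partial_x^2+(b-ax)\partial_x$, with $a\ge1$.
- Its eigenvalues are $-\lambda_\ell$, where $\lambda_\ell=\ell(\ell+a-1)$. The spherical functions $\phi_\ell$ are the Jacobi polynomials for the law $\nu$ of $x$, normalized by $\phi_\ell(1)=1$.

Hence $\Pi_{s\iota}$ has density proportional to $e^{\kappa x}$, with $\kappa$ proportional to $s^2$. The operator $S$ acts on the $\ell$-th eigenspace as
$$\mu_\ell=F_\ell/F_0,\qquad F_\ell(\kappa)=\int e^{\kappa x}\phi_\ell\,d\nu .$$
By Rodrigues' formula, $F_\ell$ is a positive multiple of $\kappa^\ell\int e^{\kappa x}(1-x^2)^\ell d\nu$. Also $\mu_\ell\to1$ as $\kappa\to\infty$.

Let a dot denote $\kappa\,d/d\kappa$. Moving the Laplacian from $\phi_\ell$ to $e^{\kappa x}$ gives
$$\ddot F_\ell+(a-1)\dot F_\ell=(\kappa^2+b\kappa+\lambda_\ell)F_\ell .$$
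For $\ell\ge1$, the function $\omega_\ell=\dot\mu_\ell/(\lambda_\ell\mu_\ell)$ therefore solves
$$\dot\omega_\ell+\lambda_\ell\omega_\ell^2+\big(2\dot F_0/F_0+a-1\big)\omega_\ell=1,\qquad\omega_\ell(0^+)=\frac1{\ell+a-1}.$$
It stays positive, because its derivative at a zero would be $1$.

For $\ell\ge2$, the difference $\omega_1-\omega_\ell$ is positive near $\kappa=0$. At a first zero its derivative would be $(\lambda_\ell-\lambda_1)\omega_1^2>0$, which is impossible. So $\omega_\ell<\omega_1$ everywhere. Integrating from $\kappa$ to $\infty$ gives $\mu_\ell\ge\mu_1^{\lambda_\ell/\lambda_1}$.

Since $\mu_1$ takes every value in $(0,1)$, we can choose $\kappa$ so that $\mu_1$ is the first nontrivial eigenvalue of $T_t$. The eigenvalues of $T_t$ are then $\mu_1^{\lambda_\ell/\lambda_1}$, which proves (8).

**Step 2: products.** Let $h_\star=(s_1\iota_1,\dots,s_n\iota_n)$, centered. The coupling $\Pi_\star=\Pi_{h_\star}$ is the product of the factor couplings. Tensor products preserve the order of positive operators, so its operator $S$ satisfies $S\succeq T_t$ and $Sh_\star=T_th_\star$.

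For any encoder $h$, adding and subtracting $\int c_h\,d\Pi_\star$ gives
$$J_t(h)+\mathrm{KL}(\Pi_\star\|p\otimes p)=\mathrm{KL}(\Pi_\star\|\Pi_h)+\frac1{2t}\langle h,(S-T_t)h\rangle_{L^2(p)} .$$
Both terms on the right are nonnegative, and both vanish when $h=Uh_\star+b$.

Conversely, a minimizer has $\Pi_h=\Pi_\star$, so $c_h-c_{h_\star}$ is a sum of functions of one variable. Centering in each variable gives, almost everywhere,
$$\langle h(z)-\mathbb Eh,\ h(z')-\mathbb Eh\rangle=\langle h_\star(z),h_\star(z')\rangle .$$
Since $h_\star$ has nondegenerate covariance, $h=Uh_\star+\mathbb Eh$ with $U^\top U=I_d$. ∎

### A.8 Proofs for Section 5

*Proof of Proposition 5.1.* Lemma A.2, applied to a Nash embedding with $w=0$, gives $G_t(h_t)=O(t^2)$.

The stationary chains with pair laws $P_t$ and $\Pi_{h_t}$ both have marginal $p$. By the chain rule, the relative entropy of their $n$-step path laws is $nG_t(h_t)=O(t)$. The second chain has $n$-step density $\sigma_n^q(h_t(z),h_t(z'))$. By Pinsker's inequality, this density is within $O(\sqrt t)$ of $K_{nt}$ in $L^1(p\otimes p)$.

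Varadhan's formula states that $-4s\log K_s\to d_{\mathcal M}^2$ uniformly as $s\to0$ (Varadhan, 1967). In particular, $K_{nt}\ge e^{-C/(nt)}=t^{o(1)}$. So the ratio of the two densities tends to one in probability, and Varadhan's formula at $s=nt$ gives the claim. ∎

**InfoNCE.** The population InfoNCE loss is $\mathbb Ec_h+\int\log\int e^{-c_h(z,z')}\,dp(z')\,dp(z)$. Its sum with $I(Z;Z')$ is the minimum of the left side of (1) over $b$, with $b'=0$. This sum is at least $G_t(h)$, so Lemma A.1 applies to it.

When $p$ is uniform, the potential in Lemma A.2 is a constant plus $t$ times a continuous function. Replacing $b(z)+b(z')$ by $2b(z)$ therefore changes $\Xi/t$ by a bounded term that tends to zero. So Lemma A.2 also applies. Theorem 4.2, Corollary 4.3 and Theorem 4.4(1) use the loss only through these two lemmas. ∎
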